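# Perfect Semantic Security for Quantum Wiretap Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the exponentially small leakage of semantically secure codes for finite-dimensional quantum wiretap channels can be reduced. When the eavesdropper holds the whole environment, the coherent information of an input state is achievable with exactly zero leakage, provided that the entropy of the state is at least $\log r$. Here $r$ is the rank of the eavesdropper's channel as a linear map. Degradable channels whose optimal input meets this condition therefore attain their semantic secrecy capacity with perfect secrecy, and an exactly solved family shows that the threshold $\log r$ cannot be lowered. For classical-quantum channels, we give a single-letter formula for the rate that modular codes must give up for superexponentially small leakage, in the worst case over transmission codes with typical, possibly stochastic, encoders. Above the perfect secrecy capacity, reliable codes of length $n$ leak at least $2^{-cn}$.

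## 1 Introduction

A wiretap channel has one input and two outputs. The intended receiver has to recover the message from the first output, while an eavesdropper observes the second. The model is due to Wyner [2], and its secrecy capacity with quantum outputs was found in [3, 4]. Semantic security [5] requires the eavesdropper's information to be small for every message distribution.

Boche, Cai, Deppe, Ferrara and Wiese [1] obtain semantic security on a classical-quantum wiretap channel $(W,V)$ from modular codes. These combine a transmission code for $W$ with a seeded biregular irreducible (BRI) function [6]. With $P$-typical codewords, the function costs the rate $\chi(P;V)$ and leaves exponentially small leakage [1, Theorem 5.12]. The size of this leakage matters because the seed is reused, and the leakage bound grows in proportion to the number of uses [1, Lemma 3.9]. Other constructions for quantum wiretap channels [7, 8] also give exponential bounds. We ask at which rates the decay can be faster than exponential, so that no exponential limit on reuse remains.

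In Section 3 we show that the dividing rate is the *perfect secrecy capacity* $C_{\rm perf}$, defined by vanishing error and exactly zero leakage. Above it, reliable codes leak at least $2^{-cn}$, and exponentially many repetitions reveal all but $nC_{\rm perf}+o(n)$ bits of a message.

In Section 4 we treat modular codes for classical-quantum channels. We introduce a single-letter quantity $J(P;V)$ which depends only on $P$ and on the linear dependencies among the eavesdropper's states. Every $P$-typical transmission code can be made perfectly secret at the rate cost $J(P;V)$. Conversely, after an exponentially small stochastic perturbation of its encoder, no security function of lower cost gives superexponentially small leakage, whatever its seed. For uniformly distributed states in general position that span the operators on $\mathbb C^{d_E}$, the cost is $2\log d_E$. This is at least twice the cost $\chi(P;V)$ paid in [1].

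Section 5 contains our main result, which shows that quantum inputs can remove this penalty. Let the eavesdropper hold the environment of a quantum channel $W$, and let her channel have rank $r$. We prove that, for every input state $\rho$,
$$C_{\rm perf}(W)\ \ge\ \min\{I_c(\rho;W),\ I_c(\rho;W)+S(\rho)-\log r\},$$
where $I_c$ is the coherent information. If $W$ is degradable and an optimal input has entropy at least $\log r$, the full semantic secrecy capacity is thus achieved with zero leakage. This covers every degradable channel whose input dimension is at least the fourth power of its environment dimension. We also compute $C_{\rm perf}$ exactly for a family of channels. The family shows that the threshold $\log r$ is sharp and that degradability cannot be dropped.

Exact independence has been studied classically as perfect privacy. It is feasible precisely when the channel matrix has a kernel [9], and its single-letter optimum is a linear program [10]. Basis inputs with identical environment outputs also govern the incoherent quantum codes of [11].

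The closest work to ours is that of Knill, Laflamme and Viola [12], who equalize expectation values by means of Tverberg's theorem. Their exactly correcting codes are perfectly secret and have rate $\log d-2\log r$ for input dimension $d$. The achievability part of Section 4 uses their idea. Section 5 instead corrects random input states by a small operator. To our knowledge, neither the resulting rate nor the exact modular cost was known before.

Our codes are not explicit. Unlike BRI functions, they also depend on the kernel of the eavesdropper's channel.

## 2 Basic Notations and Definitions

All Hilbert spaces are finite-dimensional, and $\log$ has base 2. We write $\mathcal L(H)$ for the operators on $H$, and $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|$ for the trace, Hilbert–Schmidt and operator norms. Standard facts on entropy and types can be found in [13]. Three further results that we use are stated in the Appendix.

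The von Neumann entropy is $S(\rho)$. A classical-quantum channel $V$ assigns a state $V(x)$ to each letter of a finite set $\mathcal X$. Its Holevo information is
$$\chi(P;V)=S\Big(\sum_xP(x)V(x)\Big)-\sum_xP(x)S(V(x)).$$
We identify $V$ with the quantum channel $\rho\mapsto\sum_x\langle x|\rho|x\rangle V(x)$. The **rank** of a channel is its rank as a linear map. It is at most the square of the output dimension.

Channels $W$ and $V$ are **complementary** if they are the two marginals of $\rho\mapsto U\rho U^*$ for an isometry $U$. In this case the coherent information and the quantum capacity are
$$I_c(\rho;W)=S(W(\rho))-S(V(\rho)),\qquad Q(W)=\sup_k\frac1k\max_\rho I_c(\rho;W^{\otimes k}).$$
Maximally entangled states can be generated over $W$ at every rate below $Q(W)$, with fidelity tending to one [3]. The Araki–Lieb inequality gives $I_c(\rho;W)\le S(\rho)$. The channel $W$ is **degradable** if $V$ is $W$ followed by another channel.

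The typical set $\mathcal T^n_{P,\delta}$ consists of the sequences whose type is within $\delta$ of $P$ in every letter and vanishes wherever $P$ does.

## 3 Semantic and Perfect Security

A **wiretap channel** is a pair $(W,V)$ of channels with a common input space $H$. We put $d=\dim H$ and denote the output dimension of $V$ by $d_E$. When only $W$ is named, $V$ is complementary to it.

### 3.1 Codes

**Definition 3.1.** A **code** of length $n$ consists of states $E_m$ on $H^{\otimes n}$ and a sub-POVM $\{D_m\}$, both indexed by a message set $\mathcal M$. Its rate is $\frac1n\log|\mathcal M|$, and its **error** is
$$e=\max_m\big(1-\operatorname{tr}D_mW^{\otimes n}(E_m)\big).$$
It is **perfectly secret** if $V^{\otimes n}(E_m)$ does not depend on $m$.

**Definition 3.2.** A **common-randomness code** is a family of codes $\{E^s_m,D^s_m\}$ indexed by a uniform public seed $s$ from a finite set. Its error is the average of their errors. Its **leakage** is
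$$L=\max_{P_M}\ \mathbb E_s\,\chi\big(P_M;\ m\mapsto V^{\otimes n}(E^s_m)\big),$$
where $P_M$ ranges over all message distributions.

A perfectly secret code can be used any number of times, with arbitrarily correlated messages, and its leakage stays zero.

Since $E_m\le\mathrm{id}$, the success probabilities of all messages sum to at most $d^n$. Hence every code with error at most $1/2$, with or without a seed, satisfies
$$|\mathcal M|\le2d^n.\tag{1}$$

### 3.2 Capacities

**Definition 3.3.** The **semantic secrecy capacity** $C_{\rm sem}$ is the supremum of the rates achieved by codes whose error and leakage tend to zero. The **perfect secrecy capacity** $C_{\rm perf}$ is the supremum of the rates achieved by perfectly secret codes whose error tends to zero.

Clearly $C_{\rm perf}\le C_{\rm sem}$. By [1, Corollary 4.2], $C_{\rm sem}(W)$ equals the private capacity of [3]. For degradable $W$, the coherent information is concave in $\rho$, and [14, 15]
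$$C_{\rm sem}(W)=Q(W)=\max_\rho I_c(\rho;W).\tag{2}$$
Padding with a fixed input state shows that
$$C_{\rm perf}(W^{\otimes k},V^{\otimes k})\le k\,C_{\rm perf}(W,V).\tag{3}$$

**Lemma 3.4.** A perfectly secret code of length $n$ and error $e$ satisfies $(1-e)\log|\mathcal M|\le nC_{\rm perf}+1$.

*Proof.* By Fano's inequality and the Holevo bound, the channel $m\mapsto W^{\otimes n}(E_m)$ has Holevo information at least $(1-e)\log|\mathcal M|-1$ for the uniform input. Every code for this channel is perfectly secret. Now apply Lemma A.1 and (3). ∎

### 3.3 Leakage and Seed Reuse

For a channel $V$, let $\mathcal P_V$ be the Hilbert–Schmidt orthogonal projection onto $(\ker V)^\perp$. The kernel is closed under adjoints, so $\mathcal P_V$ preserves hermiticity. The next lemma turns approximate secrecy into perfect secrecy.

**Lemma 3.5.** Let $\tau$ be a state, and let $\psi,\Sigma\ge0$ satisfy $\mathcal P_V(\psi-\tau)\le\Sigma$. Then there is a state $\hat\psi$ with
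$$\hat\psi\ge\frac{\psi}{1+\operatorname{tr}\Sigma},\qquad V(\hat\psi)=\frac{V(\tau+\Sigma)}{1+\operatorname{tr}\Sigma}.$$

*Proof.* Put
$$\hat\psi=\frac{\psi+\Sigma-\mathcal P_V(\psi-\tau)}{1+\operatorname{tr}\Sigma}.$$
The inequality holds by assumption, and the equality follows from $V\mathcal P_V=V$. Since $V$ preserves the trace, the equality gives $\operatorname{tr}\hat\psi=1$. ∎

**Theorem 3.6.** For every wiretap channel $(W,V)$ there is a constant $c$, depending only on $V$, with the following property. Consider a sequence of common-randomness codes with rate at least $R>C_{\rm perf}$ and error tending to zero.

1. The leakage is at least $2^{-cn}$ for all large $n$.
2. If a uniform message is sent $\lceil2^{cn}\rceil$ times with the same seed, the eavesdropper's Holevo information is at least $n(R-C_{\rm perf})-o(n)$.

*Proof.* Choose $\kappa\ge1$ such that all nonzero singular values of the linear map $V$ are at least $1/\kappa$. Those of $V^{\otimes n}$ are then at least $\kappa^{-n}$.

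Consider first a code without a seed and with error at most $e$. Suppose that the eavesdropper's states have pairwise distance at most $\xi$ in trace norm, and fix a message $m_0$. Then
$$\|\mathcal P_{V^{\otimes n}}(E_m-E_{m_0})\|_2\le\kappa^n\xi\quad\text{for all }m.$$
Apply Lemma 3.5 with $\psi=E_m$, $\tau=E_{m_0}$ and $\Sigma=\kappa^n\xi\,\mathrm{id}$. This gives a perfectly secret code with error at most $e+(d\kappa)^n\xi$. By Lemma 3.4,
$$\big(1-e-(d\kappa)^n\xi\big)\log|\mathcal M|\le nC_{\rm perf}+1.\tag{4}$$

For part 1, let $\xi_s$ be the largest pairwise distance for the seed $s$. Pinsker's inequality, applied to the uniform distribution on $\{m,m_0\}$, gives
$$\mathbb E_s\|V^{\otimes n}(E^s_m-E^s_{m_0})\|_1\le\sqrt{6L}.$$
Summing over $m$ and using (1), we get $\mathbb E_s\xi_s\le2d^n\sqrt{6L}$. If $L<(2d^2\kappa)^{-2n}$, the average of (4) over the seed yields $(1-o(1))nR\le nC_{\rm perf}+1$. This is false for large $n$.

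For part 2, put $\xi=(2d\kappa)^{-n}$ and $t=\lceil(8d^2\kappa^2d_E^3)^n\rceil$. The eavesdropper measures each of the $d_E^{2n}$ elements of an orthonormal Hermitian operator basis on $t$ copies of her state. The resulting estimate has mean squared error at most $d_E^{3n}/t$ in trace norm. It is therefore within $\xi/2$ of her state, except with probability at most $4\cdot2^{-n}$.

She lists all messages whose states are within $\xi/2$ of the estimate. With probability at least $1-\sqrt e$, the seed selects a code with error at most $\sqrt e$. In that case (4), applied to the listed subcode, bounds the size of the list by $2^{nC_{\rm perf}+o(n)}$. Together with (1), this bounds her remaining entropy about the message by $nC_{\rm perf}+o(n)$. The Holevo bound gives the claim, for any $c$ with $td_E^{2n}\le2^{cn}$. ∎

## 4 Perfect Security with Modular Codes

In this section $(W,V)$ is a classical-quantum wiretap channel. We first determine the dimension spanned by the eavesdropper's states on typical inputs. We then show that this dimension is the worst-case cost of perfect secrecy for modular codes.

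### 4.1 Rank Entropy

Let $v=(v_x)_{x\in\mathcal X}$ be a finite family of nonzero vectors. Call $I\subseteq\mathcal X$ **independent** if $(v_x)_{x\in I}$ is linearly independent. Call $\mu:\mathcal X\to(0,1]$ **admissible** if $\mu(I):=\sum_{x\in I}\mu(x)\le1$ for every independent $I$.

**Definition 4.1.** The **rank entropy** of a distribution $P$ on $\mathcal X$ is
$$J(P;v)=\inf_{\mu\text{ admissible}}\ \sum_xP(x)\log\frac1{\mu(x)}.$$
For $v_x=V(x)$ we write $J(P;V)$.

This is the entropy of a convex corner in the sense of [16]. As an infimum of linear functions, it is upper semicontinuous in $P$. Letters with $P(x)=0$ can be given arbitrarily small weight, so deleting them does not change $J$.

If $v$ spans a space of dimension $r$, the choice $\mu=1/r$ gives $J\le\log r$. Equality holds if all $r$-element sets are independent and $\max_xP(x)\le1/r$. Indeed, $rP$ is then a convex combination of indicators of $r$-element sets. Thus $\sum_xP(x)\mu(x)\le1/r$ for admissible $\mu$, and Jensen's inequality applies. The case $r=d_E^2$ is the example from the Introduction.

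Spans of permuted product vectors are related to Gamas's theorem [17]. We need only the following direct estimate.

**Lemma 4.2.** The vectors $v_{x_1}\otimes\dots\otimes v_{x_n}$ with $x^n$ of type $P'$ span a space of dimension at most $2^{nJ(P';v)}$.

*Proof.* Fix an admissible $\mu$, and select a basis $B\subseteq\mathcal X$ greedily in order of decreasing $\mu$. Each $v_x$ is a combination of vectors $v_b$ with $b\in B$ and $\mu(b)\ge\mu(x)$.

Put $t=\prod_x\mu(x)^{nP'(x)}$. The vectors in the statement lie in the span of those $v_{b_1}\otimes\dots\otimes v_{b_n}$ with $b^n\in B^n$ and $\prod_i\mu(b_i)\ge t$. Since $\mu(B)^n\le1$, there are at most $1/t$ such $b^n$. Take the infimum over $\mu$. ∎

**Lemma 4.3.** There is a constant $\lambda\ge1$, depending only on $V$, with the following property. For all $P$, all $\epsilon,\delta>0$ and all large $n$, there are a set $\mathcal I\subseteq\mathcal T^n_{P,\delta}$ and Hermitian operators $O_y$, $y\in\mathcal I$, such that
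$$|\mathcal I|\ge2^{n(J(P;V)-\epsilon)},\qquad\|O_y\|\le\lambda^n,\qquad\operatorname{tr}O_yV^{\otimes n}(y')=\delta_{yy'}\quad(y,y'\in\mathcal I).$$

*Proof.* We may assume that $P$ has full support. Let $a=\sum_Iw_I1_I$ maximize $\sum_xP(x)\log a(x)$ over the convex combinations of indicators of independent sets. All $a(x)$ are positive because singletons are independent. Put $\mu=P/a$.

Differentiating in the direction $1_I-a$ gives $\mu(I)\le1$ for every independent $I$. So $\mu$ is admissible. Moreover $\sum_Iw_I\mu(I)=\sum_x\mu(x)a(x)=1$, and hence $\mu(I)=1$ whenever $w_I>0$.

Choose sets $I_1,\dots,I_n$ from the support of $w$, with empirical distribution tending to $w$. Draw letters $y_i\in I_i$ independently according to $\mu$. The type of $y^n$ converges in probability to $\sum_Iw_I\mu1_I=P$. For large $n$, with probability at least $1/2$, the sequence is therefore typical and its own probability satisfies
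$$\prod_i\mu(y_i)\le2^{-n(J(P;V)-\epsilon/2)}.$$
Thus $\mathcal I=\mathcal T^n_{P,\delta}\cap(I_1\times\dots\times I_n)$ is large enough.

For each independent $I$, choose Hermitian operators $O_{I,x}$ with $\operatorname{tr}O_{I,x}V(x')=\delta_{xx'}$ for $x,x'\in I$. Let $\lambda\ge1$ bound all their norms, and put $O_y=\bigotimes_iO_{I_i,y_i}$. ∎

### 4.2 Modular Codes

Let $\{E'_c,D'_c:c\in\mathcal C\}$ be a transmission code for $W$, where each $E'_c$ is a distribution on $\mathcal X^n$. Call it **$(P,\delta)$-typical** if every $E'_c$ is supported on $\mathcal T^n_{P,\delta}$. This is the condition on the encoder used in the proof of [1, Theorem 5.12].

**Definition 4.4.** A **modular code** over this transmission code specifies, for each seed $s$, a function $f_s$ on $\mathcal C$ whose range contains $\mathcal M$, together with distributions $q_{s,m}$ on the preimages $f_s^{-1}(m)$. Its encoder and decoder are
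$$E^s_m=\sum_cq_{s,m}(c)E'_c,\qquad D^s_m=\sum_{c\in f_s^{-1}(m)}D'_c.$$

Its error is at most that of the transmission code. BRI modular codes are the special case of a BRI function and uniform $q_{s,m}$. Here both $f$ and $q$ may depend on the channel and on the transmission code.

**Theorem 4.5.** Fix $P$ and $\epsilon>0$, and write $J=J(P;V)$. For all small $\delta>0$ and all large $n$, every $(P,\delta)$-typical transmission code with error at most $1/2$ has the following properties.

1. Over it there is a perfectly secret modular code without a seed and with $|\mathcal M|\ge|\mathcal C|\,2^{-n(J+\epsilon)}$.
2. There is a $(P,\delta)$-typical code with the same decoder, whose encoding distributions differ from the given ones by at most $2^{-n}$ in total variation, such that every modular code over it with
$$|\mathcal M|\ge\max\{2,\ |\mathcal C|\,2^{-n(J-\epsilon)}\}$$
has leakage at least $2^{-c'n}$. The constant $c'$ depends only on $V$.

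By Lemma A.1 and part 1, the rate $\chi(P;W)-J(P;V)$ is achievable with perfect secrecy. By part 2, no higher rate with superexponentially small leakage can be guaranteed for all typical transmission codes of rate $\chi(P;W)$.

*Proof.* Let $r_n$ be the dimension spanned by the states $V^{\otimes n}(x^n)$ with typical $x^n$. There are polynomially many types, so Lemma 4.2 and upper semicontinuity give $r_n\le2^{n(J+\epsilon)}$.

The states $V^{\otimes n}(E'_c)$ have trace one, so they lie in a real affine space of dimension $r_n-1$. By Lemma A.2, $\mathcal C$ can be partitioned into $\lceil|\mathcal C|/r_n\rceil$ classes whose states have a common convex combination. The classes define $f$ and the coefficients define $q$. This proves part 1.

For part 2 we may assume $J\ge\epsilon$, because otherwise no such modular code exists. Put $k=\lceil2\cdot2^{n(J-\epsilon)}\rceil$. Lemma 4.3, applied with $\epsilon/2$, provides distinct $y_0,\dots,y_{2k}\in\mathcal I$.

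For $c\in\mathcal C$, choose $u_c\in[0,1]^{2k}$ independently and uniformly. Let $G_c$ give probability $u_c(j)/(2k)$ to $y_j$ for $j\ge1$, and the remaining probability to $y_0$. The new encoder is
$$E''_c=(1-2^{-n})E'_c+2^{-n}G_c.$$
Define $\Phi(X)=2^{n+1}k\,(\operatorname{tr}O_{y_j}X)_{j=1}^{2k}$. Then $a_c:=\Phi(V^{\otimes n}(E''_c))$ is a deterministic translate of $u_c$. In the maximum norm,
$$\|\Phi(X)\|_\infty\le2^{n+1}k\lambda^n\|X\|_1.\tag{5}$$

Put $\zeta=1/(4k|\mathcal C|)$. We claim that, for some choice of the $u_c$, every $a_c$ has distance more than $\zeta$ in the maximum norm from the span of any $k-1$ or fewer of the others.

Fix a subspace $F\subseteq\mathbb R^{2k}$ of dimension $j<k$. In a basis matrix of $F$, choose $j$ coordinates whose minor has the largest modulus. By Cramer's rule, every other coordinate is, on $F$, a linear function of these with coefficients of modulus at most one. A point within $\zeta$ of $F$ satisfies each of these $2k-j\ge k$ relations up to an error of $k\zeta$.

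Conditioning on the chosen coordinates shows that $a_c$ is within $\zeta$ of $F$ with probability at most $(2k\zeta)^k$. There are at most $|\mathcal C|^k$ choices of $c$ and the other indices. The total probability of failure is thus at most $2^{-k}$, which proves the claim.

Now fix a modular code of the stated size and a seed $s$. The two smallest preimages, say those of $m$ and $m'$, contain at most $2|\mathcal C|/|\mathcal M|\le k$ elements together. Some $c$ has $q_{s,m}(c)\ge1/k$. The claim therefore gives
$$\big\|\Phi\big(V^{\otimes n}(E^s_m-E^s_{m'})\big)\big\|_\infty\ge\zeta/k.$$
By (5), the two states at the eavesdropper have distance at least $\eta=(2^{n+3}k^3|\mathcal C|\lambda^n)^{-1}$ in trace norm. One of them is at least $\eta/2$ away from the average state.

By Pinsker's inequality, the Holevo information of a uniform message is at least $\eta^2/(6|\mathcal M|)$, for every seed. Finally, $k\le|\mathcal X|^n$, and $|\mathcal M|\le|\mathcal C|\le2|\mathcal X|^n$ by (1). ∎

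**Remark 4.6.** Part 2 concerns the worst transmission code and is not a converse for $C_{\rm perf}$. Below the rate $J$, deterministic codebooks already obstruct perfect secrecy. Let $\mathcal I'$ be the largest part of $\mathcal I$ with a single type. Its permuted copies have independent outputs and cover the type class evenly. Hence a $K$-dimensional subspace contains the outputs of at most a fraction $K/|\mathcal I'|$ of the class.

A random codebook of rate below $J-\epsilon$ from this class therefore has linearly independent outputs, after deleting an exponentially small expected fraction of its words. No modular code over it with at least two messages is perfectly secret.

## 5 Perfect Secrecy Capacity of Quantum Channels

Tverberg's theorem spends about $r$ codewords on each message to satisfy $r$ linear constraints. A vector in an $N$-dimensional input space has $N$ amplitudes of its own. We will show that $K$ random vectors per message suffice once $KN$ exceeds $r$ by a polylogarithmic factor. When $N$ is much larger than $r$, this allows $K=1$, and no rate is lost.

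### 5.1 Correcting Random Input States

In this subsection $T$ is a Hilbert space of dimension $N$, and $V$ is a channel on $\mathcal L(T)$ of rank at most $r$. Later $T$ will be a subspace of $H^{\otimes n}$. We fix an integer $K$ with $KN\ge2r$ and put
$$\theta=46\ln(2KN)\sqrt{\frac r{KN}}.$$
A standard Gaussian vector has independent circularly symmetric complex Gaussian coordinates of variance one.

Lemma 3.5 needs one operator $\Sigma$ that dominates the corrections for all messages. The next lemma provides it.

**Lemma 5.1.** There are a subspace $T'\subseteq T$ of dimension $N'\ge N/2$ and an operator $\Sigma\ge0$ with $\operatorname{tr}\Sigma\le\theta$ such that the following holds. Let $\tau$ be the maximally mixed state on $T'$, let $g_1,\dots,g_K$ be independent standard Gaussian vectors in $T'$, and put
$$\psi=\frac1{KN'}\sum_{k=1}^K|g_k\rangle\langle g_k|.$$
Then $\mathcal P_V(\psi-\tau)\le\Sigma$ with probability at least $3/4$.

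*Proof.* We may assume that the rank equals $r$. Let $F_1,\dots,F_r$ be an orthonormal Hermitian basis of $(\ker V)^\perp$, and put $\Omega=\sum_iF_i^2$. Then $\operatorname{tr}\Omega=r$.

Let $T'$ be spanned by the eigenvectors of $\Omega$ with eigenvalue at most $2r/N$, and let $\Pi'$ be its projector. We have $N'\ge N/2$ and
$$\Pi'\Omega\Pi'\le\frac{2r}N\Pi'\le K\Pi'.\tag{6}$$
With $a=\sqrt{r/N}$, define
$$\Sigma_0=a\,\mathrm{id}+\Omega/a,\qquad Z_i=\Sigma_0^{-1/2}F_i\Sigma_0^{-1/2}.$$
Since $\Sigma_0^{-1}\le\mathrm{id}/a$ and $\Omega/a\le\Sigma_0$, we get
$$\sum_iZ_i^2\le\mathrm{id},\qquad\operatorname{tr}\Sigma_0=2\sqrt{rN}.\tag{7}$$

Let $G$ be the matrix with columns $g_k$, and put
$$Y=\sum_i\operatorname{tr}\big[F_i(GG^*-K\Pi')\big]Z_i.$$
Then
$$\mathcal P_V(\psi-\tau)=\frac{\Sigma_0^{1/2}Y\Sigma_0^{1/2}}{KN'}\le\frac{\|Y\|}{KN'}\Sigma_0.\tag{8}$$
It remains to bound $\mathbb E\|Y\|$.

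We use Gaussian decoupling. Let $G'$ be an independent copy of $G$. The matrices $X=(G+G')/\sqrt2$ and $X'=(G-G')/\sqrt2$ are again independent copies of $G$, and
$$GG^*-G'G'^*=XX'^*+X'X^*.$$
Since $\mathbb E\,G'G'^*=K\Pi'$, Jensen's inequality gives
$$\mathbb E\|Y\|\le\mathbb E\Big\|\sum_i\xi_iZ_i\Big\|,\qquad\xi_i=2\operatorname{Re}\operatorname{tr}(X'^*F_iX).$$

Define $L_X:\mathbb C^r\to T'\otimes\mathbb C^K$ by $L_Xz=\sum_iz_i\Pi'F_iX$, where matrices are read as vectors. Given $X$, the vector $\xi$ is a centered real Gaussian vector. For real $z$, the variance of $\sum_iz_i\xi_i$ is $2\|L_Xz\|^2$. So the covariance of $\xi$ is at most $2\|L_X\|^2\,\mathrm{id}$.

Add to $\xi$ an independent centered Gaussian vector which makes the covariance equal to this bound. By Jensen's inequality, the expected norm does not decrease. Lemma A.3 and (7) then give
$$\mathbb E_{X'}\Big\|\sum_i\xi_iZ_i\Big\|\le2\|L_X\|\sqrt{\ln(2N)}.\tag{9}$$

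The map $L_X$ is itself a Gaussian series. For an orthonormal basis $\{|b\rangle\}$ of $T'$,
$$L_X=\sum_{b,k}X_{bk}L_{bk},\qquad L_{bk}=\sum_i\big(\Pi'F_i|b\rangle\otimes|k\rangle\big)\langle i|.$$
Orthonormality of the $F_i$ gives, for all $z\in\mathbb C^r$,
$$\sum_{b,k}\|L_{bk}z\|^2=K\Big\|\Pi'\Big(\sum_iz_iF_i\Big)\Pi'\Big\|_2^2\le K\|z\|^2.$$
By (6),
$$\sum_{b,k}L_{bk}L_{bk}^*=\sum_i\Pi'F_i\Pi'F_i\Pi'\otimes\mathrm{id}\le\Pi'\Omega\Pi'\otimes\mathrm{id}\le K\,\mathrm{id}.$$
Since $r+KN'\le2KN$, Lemma A.3 yields $\mathbb E\|L_X\|\le\sqrt{2K\ln(2KN)}$. Together with (9), this gives
$$\mathbb E\|Y\|\le2\sqrt{2K}\ln(2KN).$$

By Markov's inequality, $\|Y\|\le t:=8\sqrt{2K}\ln(2KN)$ with probability at least $3/4$. In view of (8), we take $\Sigma=t\Sigma_0/(KN')$. By (7),
$$\operatorname{tr}\Sigma\le32\sqrt2\,\ln(2KN)\sqrt{r/(KN)}\le\theta.\qquad∎$$

We now add the receiver. Gaussian codewords were used for quantum coding in [18], and the decoding argument below is a standard packing argument.

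**Lemma 5.2.** Let $W$ be complementary to $V$, and let $\pi=\mathrm{id}_T/N$. Let $\Pi_B,\Pi_E$ be projectors with
$$\operatorname{tr}\Pi_BW(\pi)\ge1-\epsilon,\qquad\operatorname{tr}\Pi_EV(\pi)\ge1-\epsilon,$$
and put $\beta=\|\Pi_BW(\pi)\Pi_B\|\operatorname{tr}\Pi_E$. For every positive integer $M$ there is a perfectly secret code of length one with $M$ messages and error at most
$$32\epsilon+64MK\beta+2\theta.$$

*Proof.* Take $T'$, $\tau$ and $\Sigma$ from Lemma 5.1, so that $\tau\le2\pi$. Let $U$ be the isometry with marginals $W$ and $V$.

For $g\in T'$, let $\Lambda_g$ be the support projector of the receiver's marginal of $(\Pi_B\otimes\Pi_E)Ug$. Then $\Lambda_g\le\Pi_B$ and $\operatorname{tr}\Lambda_g\le\operatorname{tr}\Pi_E$. Since $(\mathrm{id}-\Lambda_g)\otimes\mathrm{id}$ annihilates that vector,
$$\big\|((\mathrm{id}-\Lambda_g)\otimes\mathrm{id})Ug\big\|\le\big\|(\mathrm{id}-\Pi_B\otimes\Pi_E)Ug\big\|.$$
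For independent standard Gaussian vectors $g,g'\in T'$ and $\omega_g=W(|g\rangle\langle g|)/N'$, it follows that
$$\mathbb E\operatorname{tr}\omega_g(\mathrm{id}-\Lambda_g)\le4\epsilon,\qquad\mathbb E\operatorname{tr}\omega_g\Lambda_{g'}\le2\beta.\tag{10}$$

Draw independent standard Gaussian vectors $g_{mk}\in T'$ for $m\le2M$ and $k\le K$. Form $\psi_m$ from $g_{m1},\dots,g_{mK}$ as in Lemma 5.1. Let $\{D_{mk}\}$ be the square-root measurement of the projectors $\Lambda_{g_{mk}}$. The Hayashi–Nagaoka inequality [19, Lemma 2] states that
$$\mathrm{id}-D_{mk}\le2(\mathrm{id}-\Lambda_{g_{mk}})+4\sum_{(m',k')\ne(m,k)}\Lambda_{g_{m'k'}}.$$
Put $D_m=\sum_kD_{mk}$ and
$$e_m=|1-\operatorname{tr}\psi_m|+\operatorname{tr}W(\psi_m)(\mathrm{id}-D_m).$$
The variable $\operatorname{tr}\psi_m$ has mean one and variance $1/(KN')$. With (10), we obtain
$$\mathbb E\,e_m\le\sqrt{2/(KN)}+8\epsilon+16MK\beta\le\theta/4+8\epsilon+16MK\beta.$$

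Call $m$ good if $\mathcal P_V(\psi_m-\tau)\le\Sigma$ and $e_m\le\theta+32\epsilon+64MK\beta$. Each condition holds with probability at least $3/4$. Hence some realization has at least $M$ good messages.

Encode these messages by the states $\hat\psi_m$ of Lemma 3.5. They all have the same image under $V$, and
$$\operatorname{tr}D_mW(\hat\psi_m)\ge\frac{\operatorname{tr}D_mW(\psi_m)}{1+\theta}\ge1-e_m-\theta.\qquad∎$$

### 5.2 Perfectly Secret Codes

Let $W$ be a quantum channel whose complementary channel $V$ has rank $r$. Fix a state $\rho$ and a spectral decomposition $\rho=\sum_xP(x)|x\rangle\langle x|$. Let $v$ be the family of those operators $v_{xy}=V(|x\rangle\langle y|)$ which are nonzero. Define
$$J(\rho;V)=\max_\Gamma J(\Gamma;v),$$
where $\Gamma$ ranges over the distributions on the corresponding pairs $(x,y)$ with both marginals equal to $P$. The diagonal distribution is always allowed, and $J(\rho;V)\le\log r$.

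**Theorem 5.3.** For every quantum channel $W$ and every input state $\rho$,
$$C_{\rm perf}(W)\ge\min\big\{I_c(\rho;W),\ I_c(\rho;W)+S(\rho)-J(\rho;V)\big\}.$$
In particular, the inequality holds with $\log r$ in place of $J(\rho;V)$.

*Proof.* Write $I_c$ and $J$ for the two quantities and $R$ for the right-hand side. We may assume $R>0$. Fix $0<\delta<R/5$.

Choose types $P_n\to P$ whose supports lie in that of $P$. Let $T$ be the span of the vectors $|x^n\rangle$ of type $P_n$. Its dimension and its maximally mixed state satisfy
$$N=2^{nS(\rho)+o(n)},\qquad\pi\le2^{o(n)}\rho^{\otimes n}.\tag{11}$$

The image of $\mathcal L(T)$ under $V^{\otimes n}$ is spanned by the nonzero products $\bigotimes_iv_{x_iy_i}$, where $x^n$ and $y^n$ have type $P_n$. There are polynomially many joint types. Every limit point of these joint types is one of the distributions $\Gamma$ above. Lemma 4.2 and upper semicontinuity show that, for large $n$, the restriction of $V^{\otimes n}$ to $\mathcal L(T)$ has rank at most $2^{n(J+\delta)}$.

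Let $\Pi_B$ project onto the eigenvectors of $W(\rho)^{\otimes n}$ with eigenvalue at most $2^{-n(S(W(\rho))-\delta)}$. Let $\Pi_E$ project onto the eigenvectors of $V(\rho)^{\otimes n}$ with eigenvalue at least $2^{-n(S(V(\rho))+\delta)}$. Both projectors miss only exponentially small probability under these product states. By (11), the parameters of Lemma 5.2 can be taken to satisfy
$$\epsilon\to0,\qquad\beta\le2^{-n(I_c-2\delta)+o(n)}.$$

Apply that lemma on $T$ with
$$K=\lceil2^{n(J+2\delta)}/N\rceil,\qquad M=\lceil2^{n(R-5\delta)}\rceil.$$
Then $\theta=O(n2^{-n\delta/2})$. Since $I_c-R=\max\{0,J-S(\rho)\}$, we also have $K\le2^{n(I_c-R+2\delta)+o(n)}$. Hence $MK\beta\le2^{-n\delta+o(n)}$.

The resulting codes are perfectly secret, have rate at least $R-5\delta$, and have error tending to zero. Let $\delta\to0$. ∎

**Corollary 5.4.** Let $W$ be a quantum channel.

1. $C_{\rm perf}(W)\ge\min\{Q(W),\,2Q(W)-\log r\}$. If $d\ge d_E^4$, then $C_{\rm perf}(W)\ge Q(W)$.
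2. Suppose that $W$ is degradable and that a maximizer $\rho$ of $I_c(\cdot\,;W)$ satisfies $S(\rho)\ge J(\rho;V)$. Then
$$C_{\rm perf}(W)=C_{\rm sem}(W).$$
The entropy condition holds if $S(\rho)\ge\log r$, and in particular if $d\ge d_E^4$.

*Proof.* Apply Theorem 5.3 to $W^{\otimes k}$, whose complementary channel has rank $r^k$. Using $S(\rho)\ge I_c(\rho;W^{\otimes k})$ and (3), and optimizing over $\rho$ and $k$, gives the first bound.

For the maximally mixed input, subadditivity of entropy gives $I_c\ge\log d-2\log d_E$. Hence $d\ge d_E^4$ implies $Q(W)\ge2\log d_E\ge\log r$. Part 2 follows from Theorem 5.3 and (2), since a maximizer has $S(\rho)\ge Q(W)$. ∎

As an example, let the input be the symmetric subspace of $\ell$ qubits, of which $j$ are lost to the eavesdropper. Assume $(j+1)^2\le\ell+1$. The channel is degradable, because the receiver can discard further qubits. By concavity and $SU(2)$ covariance, the maximally mixed input is optimal. Its entropy is $\log(\ell+1)\ge\log r$, and so
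$$C_{\rm perf}=C_{\rm sem}=\log\frac{\ell-j+1}{j+1}.$$

### 5.3 Converse

We finish with a family of channels whose perfect secrecy capacity can be determined exactly. The codes use dense coding [20]. The converse follows the usual bound on dense coding by coherent information [21].

**Theorem 5.5.** Let $W_0$ be a channel whose complementary channel is injective. Let $W=W_0\otimes\mathrm{id}_b$, where $\mathrm{id}_b$ is the noiseless channel on $\mathbb C^b$. Then
$$C_{\rm perf}(W)=\log b+\min\{\log b,\ Q(W_0)\}.$$

*Proof.* For $n$ uses, denote the input and output of $W_0^{\otimes n}$ by $A$ and $B$, and the noiseless system by $F$. Tensor powers of an injective linear map are injective. A code is therefore perfectly secret exactly when all $E_m$ have the same marginal on $A$.

For such a code, the marginal on $B$ does not depend on $m$ either. The receiver's Holevo information for a uniform message is thus at most
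$$n\log b+\frac1{|\mathcal M|}\sum_m\big[S(B)_m-S(BF)_m\big].$$
The bracket is convex in the input state, so its maximum is attained at a pure state on $AF$. There it equals $I_c(\rho;W_0^{\otimes n})$, where $\rho$ is the marginal on $A$. This is at most $nQ(W_0)$, and also at most $S(\rho)\le n\log b$. Fano's inequality gives the converse.

For achievability, take $k=\lceil2^{nR}\rceil$ with $0<R<\min\{\log b,Q(W_0)\}$, or $k=1$ if this minimum is zero. Embed $\mathbb C^k\otimes\mathbb C^{\lfloor b^n/k\rfloor}$ into $F$. Prepare on $\mathbb C^k\otimes A$ the input state of an entanglement generation code.

A message selects one of the $k^2$ Weyl operators, applied to $\mathbb C^k$, and a basis vector of the second factor. Neither choice changes the marginal on $A$. The receiver runs the entanglement decoder, measures in the Bell basis, and reads the second factor. For every message, the success probability equals the fidelity of the entanglement generation code. The number of messages is $k^2\lfloor b^n/k\rfloor\ge kb^n/2$. ∎

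**Corollary 5.6.**

1. If the complementary channel of $W$ is injective, then $C_{\rm perf}(W)=0$. Theorem 3.6 then applies at every positive rate.
2. For every $\eta>0$ there is a degradable channel with $C_{\rm perf}<C_{\rm sem}$ which has an optimal input of entropy at least $\log r-\eta$.
3. There are channels with $d\ge d_E^4$ and $C_{\rm perf}<C_{\rm sem}$.

*Proof.* Part 1 is the case $b=1$ of Theorem 5.5.

For part 2, let $W_0$ be the erasure channel on $\mathbb C^q$ with erasure probability $0<p<1/2$, and let $b=q-1$. The complementary channel of $W_0$ is injective, $W$ is degradable, and $r=q^2$. By concavity and covariance, the maximally mixed input is optimal. Its entropy is $\log r-\log\frac q{q-1}$, and
$$C_{\rm sem}(W)=\log(q-1)+(1-2p)\log q,\qquad C_{\rm perf}(W)\le2\log(q-1).$$
Choose first $q$ large and then $p$ small.

For part 3, take a channel with zero quantum capacity and positive single-letter private information [22]. Let $W_0$ be this channel followed by an erasure with small probability $p>0$. Its quantum capacity is still zero, and its private information remains positive by continuity. When an erasure occurs, the environment holds the whole input, so the complementary channel is injective. Therefore
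$$C_{\rm perf}(W)=\log b<\log b+C_{\rm sem}(W_0)\le C_{\rm sem}(W).$$
The environment does not depend on $b$, so $d\ge d_E^4$ for large $b$. ∎

## 6 Further Perspectives

We have not determined $C_{\rm perf}$ for all quantum channels. For degradable channels, the threshold $\log r$ is the best possible general one, but the condition $S(\rho)\ge\log r$ is not necessary for each individual channel. A characterization of the channels with $C_{\rm perf}=C_{\rm sem}$ is open.

For modular codes, the converse in Theorem 4.5 uses a stochastic transmission encoder. The exact cost for deterministic codebooks of rate above $J(P;V)$ remains to be found. So does the best leakage exponent when the rate given up lies between $\chi(P;V)$ and $J(P;V)$. It would also be useful to replace the Gaussian vectors of Lemma 5.1 by states that can be prepared and corrected efficiently.

## Appendix: Technical Lemmas

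**Lemma A.1** (Holevo, Schumacher and Westmoreland; see [13]). Let $W$ be a classical-quantum channel, let $R<\chi(P;W)$, and let $\delta>0$. There are codes of rate at least $R$, with codewords in $\mathcal T^n_{P,\delta}$, whose maximal error tends to zero.

**Lemma A.2** (Tverberg [23]). Every family of at least $(M-1)r+1$ points in $\mathbb R^{r-1}$ can be partitioned into $M$ classes whose convex hulls have a common point.

**Lemma A.3** ([24, Theorem 4.1.1]). Let $A_j$ be complex $d_1\times d_2$ matrices with $\|\sum_jA_jA_j^*\|\le\sigma^2$ and $\|\sum_jA_j^*A_j\|\le\sigma^2$. For independent standard real Gaussian variables $\gamma_j$,
$$\mathbb E\Big\|\sum_j\gamma_jA_j\Big\|\le\sigma\sqrt{2\ln(d_1+d_2)}.$$

The same bound holds for standard complex Gaussian variables. To see this, replace each $A_j$ by the pair $A_j/\sqrt2$, $\,iA_j/\sqrt2$.
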